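# Identification and Estimation of an Additive Generator from Its Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the component functions of an additive generator are determined by the distribution it generates, and how fast they can be estimated. With $d$ latent variables and $D$ observed coordinates, known identifiability results require $D\ge 2d$. We prove a nonlinear analogue of the Darmois–Skitovich theorem that applies as soon as the distribution is singular, that is, for $D\ge d+1$. Under a rank condition, a component of an embedded generator can be unidentified only if an arc of it belongs to an explicit list. The list consists of Pearson's distributions and a quartic extension of them, each mapped through its sufficient statistics. For generators that are smooth up to the boundary, we characterize when the distance between generators is bounded by a multiple of the Wasserstein distance between their distributions. In that case all components can be estimated at the rate $n^{-1/2}$, plus the noise level, in every dimension.

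## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from the model $X=f_*(Z)+\epsilon$. Here $Z$ is a $d$-dimensional latent vector with a known law, $f_*$ takes values in $\mathbb R^D$, and $\epsilon\sim\mathcal N(0,\sigma_*^2\mathbb I_D)$ is independent of $Z$. Chae et al. (2023) estimate the law $Q_*$ of $f_*(Z)$ by a sieve maximum likelihood estimator (MLE). Their theory concerns $Q_*$ only, because a general generator is not identifiable. In their Section 5.5, however, they approximate the estimated generator by an additive one,
$$f(z)=g_1(z_1)+\cdots+g_d(z_d),\tag{1.1}$$
and interpret the fitted curves $g_i$, which we call the *factors*. This raises a question that they do not consider. Are the factors features of the distribution at all, and if so, how well can they be recovered?

For linear mixtures the first part has a classical answer. By the Darmois–Skitovich theorem, only Gaussian factors can be lost (Kagan et al., 1973). For curved factors we obtain three results.

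First, we describe the factors that can be lost (Theorem 4). If every set of $k$ factors spans more than $k$ dimensions, then each factor is identified unless it has an arc of one explicit form. The normal law is one of the exceptions, and the beta and generalized inverse Gaussian (GIG) laws are others. In particular, analytic factors that lie in no hyperplane are identified whenever $D>d$, with the single exception $(d,D)=(2,3)$ (Corollary 5).

Second, we consider the reverse inequality $\|f-f_*\|\lesssim W_1(Q_f,Q_*)$, where $Q_f$ is the law of $f(Z)$. Chae et al. (2023, Section 3.5) point out that such inequalities are hard to obtain. For additive embeddings of the closed cube, we show that it holds, modulo symmetries of the cube, if and only if no set of $k$ factors, $0<k<d$, spans only $k$ dimensions (Theorem 6). This includes the case $D=d$.

Third, under the same condition we estimate the generator, and hence $Q_*$, at the rate $n^{-1/2}+\sigma_*$ (Theorem 7).

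Section 2 defines the model. Sections 3 and 4 treat identifiability and convergence rates, and Section 5 discusses limitations. The proofs are in the Appendix.

### 1.1 Related Work

The closest identifiability result is that of Lachapelle et al. (2023). For scalar factors it assumes that the $2d$ vectors $g_i',g_i''$ are linearly independent, so that $D\ge2d$. It also covers multivariate and dependent factors, which we do not. The second-order separability condition of Matthes et al. (2025) again requires $D\ge2d$ for curved scalar factors. The additive simulation of Chae et al. (2023) has $d=3$ and $D=5$, and so lies outside both results.

Hypersurfaces with two representations (1.1) were studied by Lie and Wirtinger, who related them to algebraic curves; see Little (1983). Their examples show that for $D=d+1$ a piece of the support need not determine the factors. Our proof starts from their construction. It also uses the trace method for the converse of Abel's theorem (Griffiths, 1976; Henkin and Passare, 1999) and Castelnuovo's dimension count (Arbarello et al., 1985, Chapter III). The new step is to show that, in any dimension, equality of the two *distributions* splits the algebraic curve into lines and conics and fixes the form of the densities.

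For two variables, the exceptional laws are familiar from maps that preserve independence; see Sasada and Uozumi (2022) for a unified account. Their main maps are quadrirational, a class that Adler et al. (2004) describe by pairs of conics. Gyotoku (2026) relates independence-preserving maps of two variables to planar webs, and Massam and Wesołowski (2004) give multivariate examples. The examples in Section 3.3 are known independence properties, rewritten as generators.

For $\beta$-smooth additive generators, the Wasserstein rate of Chae et al. (2023) is $n^{-\beta/(2\beta+2)}+\sigma_*$, and that of Chae (2022) is $n^{-\beta/(2\beta+1)}+\sigma_*$, both up to logarithms. These results do not require an embedding, but they give no guarantee for the factors.

### 1.2 Notations and Definitions

We write $|\cdot|$ for the Euclidean or operator norm, $\|f\|_1=\int|f|\,dz$, and $W_1$ for the Wasserstein distance of order one. The point of projective space spanned by $x\neq0$ is $[x]$, and $e_i$ is the $i$th coordinate vector. An embedding is an immersion that is a homeomorphism onto its image.

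## 2 Additive Generative Models

Let $d\ge2$, and let $Z$ be uniform on $\mathcal Z=(0,1)^d$. Generators may be unbounded, so a standard normal latent vector is covered by composing with its quantile function. Let $\mathbb S$ be the group generated by the coordinate permutations and the reflections $z_i\mapsto1-z_i$. For $s\in\mathbb S$, the generators $f$ and $f\circ s$ have the same distribution. Each factor is defined only up to an additive constant.

**Definition 1.** An additive generator is *regular* if it is a $C^2$ embedding of $\mathcal Z$ that either is proper or extends to a continuous injection of $[0,1]^d$.

In both cases, $f(\mathcal Z)$ consists of the points near which the support of $Q_f$ is homeomorphic to $\mathbb R^d$. Hence, if $f_*=\sum g_i$ and $f=\sum h_j$ are regular and $Q_f=Q_*$, then $\psi=f^{-1}\circ f_*$ is a volume-preserving $C^2$ diffeomorphism of $\mathcal Z$.

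We call $g_i$ *identified* if, for every such $f$, there is a $j$ such that $\psi_j(z)\equiv z_i$ or $\psi_j(z)\equiv1-z_i$, and $h_j(\psi_j(z))-g_i(z_i)$ is constant. If all factors are identified, then $f_*=f\circ s$ for some $s\in\mathbb S$.

When $d<D$, Gaussian noise of unknown variance creates no further ambiguity. Indeed, if two models with different variances gave the same law of $X$, then one of two singular distributions would be a Gaussian convolution of the other.

**Remark 2.** Additivity has to be imposed when the distribution is fitted. For $d=2$, compose $f_*$ with $z\mapsto(z_1+z_2,z_1+2z_2)\bmod1$. The distribution is unchanged, but the least squares additive approximation of the new generator is constant. Thus accuracy of $Q_{\hat f}$ alone does not justify regressing $\hat f$ on an additive model.

## 3 Identifiability of the Factors

### 3.1 Assumption on the True Generator

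For an interval $I$, let $L_i(I)=\operatorname{span}\{g_i'(t):t\in I\}$. For $r\in\{1,2\}$, consider the following condition.

**(S$_r$)** For all nonempty open intervals $I_1,\dots,I_d\subset(0,1)$ and every nonempty $S\subset\{1,\dots,d\}$,
$$\dim\sum_{i\in S}L_i(I_i)\ \ge\ |S|+\min(|S|,r).$$

For analytic factors the intervals play no role. Condition (S$_1$) says that every partial sum of factors is singular within its own affine hull. It can hold when $D=d+1$, and (S$_2$) can hold when $D=d+2$. The assumption of Lachapelle et al. (2023) implies both.

### 3.2 A Nonlinear Darmois–Skitovich Theorem

**Definition 3.** A factor $g$ has an *exceptional arc* if, after a $C^1$ change of variable $z=z(t)$ on some interval,
$$\frac{dg}{dt}=\frac{v_0+v_1t+\cdots+v_kt^k}{V(t)},\qquad\Big|\frac{dz}{dt}\Big|\propto|V(t)|^{-2/(k+2)}\,e^{\theta\cdot g}.\tag{3.1}$$
Here $k\in\{1,2\}$, the vectors $v_0,\dots,v_k\in\mathbb R^D$ are linearly independent, $\theta\in\mathbb R^D$, and $V\neq0$ is a real polynomial of degree at most $k+2$.

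Since $z$ is uniform, $|dz/dt|$ is the density of $t$. So along an exceptional arc, the latent variable follows an exponential family whose sufficient statistic is the factor itself. Such an arc spans at most three dimensions.

**Theorem 4.** *Let $f_*=\sum g_i$ be regular.*

*(a) Under (S$_2$), every factor is identified.*

*(b) Under (S$_1$), every factor without an exceptional arc is identified.*

Part (a) follows from a standard simultaneous diagonalization argument. Part (b) is the main result.

**Corollary 5.** *Let $D>d$ and $(d,D)\neq(2,3)$. If $f_*$ is regular, its factors are real analytic, and none of them lies in an affine hyperplane, then every factor is identified. For $(d,D)=(2,3)$ this conclusion can fail.*

Indeed, here $L_i(I)=\mathbb R^D$. Part (a) applies if $D\ge d+2$, and part (b) applies if $D=d+1\ge4$. The failure is shown by the third example below.

### 3.3 Class of Exceptional Distributions

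The form (3.1) is invariant under real Möbius changes of $t$. For $k=1$ we may send a real root of $V$ to infinity. The density $w$ of $t$ then satisfies Pearson's equation, in which $w'/w$ is a polynomial of degree at most one divided by one of degree at most two. Some members of the list are shown below.

| $k$ | $V(t)$ | Coordinates of the factor | Law of $t$ |
|---|---|---|---|
| 1 | $1$ | $t,\ t^2$ | normal |
| 1 | $t$ | $t,\ \log t$ | gamma |
| 1 | $t(1-t)$ | $\log t,\ \log(1-t)$ | beta |
| 2 | $t^2$ | $t,\ 1/t,\ \log t$ | GIG |
| 2 | $t(1+t)$ | $t,\ \log t,\ \log(1+t)$ | Kummer |

In each of the following examples, $D=d+1$, the generators are proper analytic embeddings satisfying (S$_1$), and no factor is identified.

*Normal factors.* Let $T\sim\mathcal N(0,\mathbb I_d)$ and $Y=(T,|T|^2)$. For every orthogonal matrix $O$, the vector $Y$ is also additive in the independent coordinates of $OT$.

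*Beta factors.* Let $Y=(\log U_1,\dots,\log U_{d+1})$, where $U$ is Dirichlet. Then $Y$ is additive in the independent stick-breaking fractions $U_i/\sum_{l\ge i}U_l$. Reversing the order of the categories gives a different representation.

*GIG factors.* Let $x,y>0$ be independent, with joint density proportional to $(xy)^{-1}\exp(-x-1/x-2y-1/y)$. Following Croydon and Sasada (2020), put
$$u=y\,\frac{1+2xy}{1+xy},\qquad v=x\,\frac{1+xy}{1+2xy}.$$
This bijection of the positive quadrant preserves $dx\,dy/(xy)$, and
$$Y=\Big(x+\frac1y,\ \frac1x+2y,\ \log x+\log y\Big)=\Big(\frac1u+2v,\ u+\frac1v,\ \log u+\log v\Big).$$
Hence $u$ and $v$ are independent. All four curves span $\mathbb R^3$.

## 4 Convergence Rate for the Generator

### 4.1 A Reverse Wasserstein Inequality

For $K\ge1$, let $\mathcal A_K$ be the class of additive $C^1$ maps $f:[0,1]^d\to\mathbb R^D$ such that $f$ and its derivative are bounded by $K$, the derivative is $K$-Lipschitz, and $|f(z)-f(z')|\ge|z-z'|/K$. This class is compact in $C^1$. We measure the error by
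$$\Delta(f,f_*)=\min_{s\in\mathbb S}\|f\circ s-f_*\|_1 .$$
By conditioning on $z_i$, the $L^1$ error of each centered factor is at most $2\Delta$.

In $\mathcal A_K$ identification is easy, because the factors appear as edges of the support (Lemma 10). The edges carry no mass, however, so this gives no useful rate. Call a nonempty proper subset $S\subset\{1,\dots,d\}$ *flat* if $\sum_{i\in S}L_i((0,1))$ has dimension $|S|$.

**Theorem 6.** *Let $D\ge d$.*

*(a) Let $\mathcal A_0\subset\mathcal A_K$ be a $C^1$-closed set of generators without flat subsets. There is a constant $C=C(\mathcal A_0,K)$ such that*
$$W_1(Q_f,Q_{f_*})\le\Delta(f,f_*)\le C\,W_1(Q_f,Q_{f_*})\qquad\text{for all }f\in\mathcal A_K,\ f_*\in\mathcal A_0.$$

*(b) If $f_*\in\mathcal A_K$ has a flat subset, then no constant $C$ makes the second inequality hold for all $f\in\mathcal A_{2K}$.*

The natural generator of a product distribution falls under (b), since its factors are straight. It is the bending of the factors that gives stability.

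Part (a) also provides a valid replacement for the regression in Remark 2. Given any estimator $\hat Q$, let $\tilde f$ minimize $W_1(Q_f,\hat Q)$ over $\mathcal A_K$. Then $\Delta(\tilde f,f_*)\le2CW_1(\hat Q,Q_*)$. In particular, every Wasserstein rate for the sieve MLE becomes a rate for the factors.

### 4.2 A Minimum Distance Estimator

A faster rate is possible because the proof of Theorem 6 uses few test functions. Let $\mathcal U$ consist of the functions
$$u(z)=\varphi(z_i)\cos(\omega\cdot z+b),$$
where $i\le d$, $|\omega|\le1$, $b\in[0,2\pi]$, and $\varphi:\mathbb R\to[-1,1]$ is 1-Lipschitz. Each $u$ is 2-Lipschitz. For $f\in\mathcal A_K$, put
$$\Phi_{f,u}(x)=\min_{z\in[0,1]^d}\{u(z)+2K|x-f(z)|\}.$$
This function is $2K$-Lipschitz and satisfies $\Phi_{f,u}\circ f=u$. Define
$$\rho(P,Q)=\sup_{f\in\mathcal A_K,\ u\in\mathcal U}\Big|\int\Phi_{f,u}\,d(P-Q)\Big|\ \le\ 2K\,W_1(P,Q).$$
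Let $\hat f$ be a measurable minimizer of $\rho(Q_f,\mathbb P_n)$ over $\mathcal A_K$, where $\mathbb P_n$ is the empirical measure.

**Theorem 7.** *For $\mathcal A_0$ as in Theorem 6, there is a constant $C=C(\mathcal A_0,K)$ such that, for all $n\ge1$, $\sigma_*\ge0$ and $f_*\in\mathcal A_0$,*
$$\mathbb E\,W_1(Q_{\hat f},Q_*)\le\mathbb E\,\Delta(\hat f,f_*)\le C\,(n^{-1/2}+\sigma_*).$$

The term $n^{-1/2}$ cannot be improved in general. Replacing $z_1$ by $z_1+\tau z_1(1-z_1)$ moves the generator by an amount of order $\tau$ at a $\chi^2$ divergence of order $\tau^2$, so Le Cam's two-point bound applies.

## 5 Discussion

Our results assume that the generator is an embedding. Theorem 4(b) gives a necessary condition for a factor to be lost, and we do not claim that every exceptional arc occurs in a globally unidentified model. For unbounded generators, the case $D=d$ and the rate of estimation are not settled here. The constants in Section 4 come from compactness and are not explicit, and we have not studied the computation of $\hat f$.

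## Appendix A. Proofs

We use two published facts.

*Rado's theorem* (Rado, 1942). A finite family of sets of vectors has linearly independent representatives if the union of any $l$ of the sets spans at least $l$ dimensions.

*Biduality* (Gelfand et al., 1994, Chapter 1). Let $C$ be an irreducible complex projective curve other than a line. The closure of the set of its tangent hyperplanes is an irreducible hypersurface, which is not a hyperplane and which determines $C$. A general tangent hyperplane meets $C$ doubly at one point and transversally elsewhere.

### A.1 A Rank Lemma

**Lemma 8.** *Assume (S$_r$), and let $R$ be a set of $r$ indices. The vectors $g_l'(z_l)$, $l\le d$, and $g_i''(z_i)$, $i\in R$, are linearly independent on a dense open subset of $\mathcal Z$.*

*Proof.* Openness is clear. Take any box $\prod I_l$, and shrink it until no $L_l(I_l)$ changes under further shrinking. List the sets $g_l'(I_l)$, taking those with $l\in R$ twice. By (S$_r$) and Rado's theorem, they have independent representatives.

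Fix $i\in R$, and let $W$ be the span of all representatives except the two belonging to $i$. Then $L_i(I_i)$ has dimension at least two modulo $W$. If $g_i'$ and $g_i''$ were dependent modulo $W$ throughout $I_i$, then $g_i'$ would have constant direction modulo $W$ on a subinterval, a contradiction. So the two representatives can be replaced by $g_i'(t),g_i''(t)$ for some $t\in I_i$. Repeat this for each $i\in R$. ∎

### A.2 A Local Classification

Suppose that $\sum_ig_i(z_i)-\sum_jh_j(\psi_j(z))$ is constant, where $\psi$ is a $C^2$ diffeomorphism with Jacobian matrix $J$. Differentiating once and twice gives
$$g_i'=\sum_jJ_{ji}h_j',\qquad\operatorname{diag}(\xi\cdot g_i'')=J^T\operatorname{diag}(\xi\cdot h_j'')\,J,\tag{A.1}$$
for every $\xi$ orthogonal to all the $g_i'$. The *graph* of $J$ is the bipartite graph joining column $i$ to row $j$ when $J_{ji}\ne0$.

**Proposition 9.** *Let $m\ge2$, and suppose that the above holds on an open subset of $\mathbb R^m$ for $C^2$ curves $g_1,\dots,g_m,h_1,\dots,h_m$. Assume that $|\det J|$ is constant. Assume also that, at every point, the $g_i'$ are independent, no $g_i''$ lies in their span, and the graph of $J$ is connected. Then every $g_i$ has an exceptional arc.*

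*Proof.* **Step 1: Hyperplane sections.** Denote the curves by $x_1,\dots,x_{2m}$, with signs $\varepsilon_a=1$ for the $g_i$ and $\varepsilon_a=-1$ for the $h_j$. At a base point, choose $\xi_0$ orthogonal to every $g_i'$ and to no $g_i''$. By (A.1), all the numbers $\kappa_a=\xi\cdot x_a''$ are nonzero at $\xi=\xi_0$.

For $\xi$ in a small ball $\Omega$ around $\xi_0$, the equation $\xi\cdot x_a'(s)=0$ therefore has a unique nearby $C^1$ solution $s_a(\xi)$, and $\nabla s_a=-x_a'/\kappa_a$. Since the $g_i'$ and the $h_j'$ have the same span, $\psi$ maps the first $m$ solutions to the last $m$. Evaluating at $s_a(\xi)$, we obtain
$$\sum_a\varepsilon_ax_a=\text{const},\qquad\sum_a\varepsilon_a\frac{x_a'x_a'^T}{\kappa_a}=0,\qquad\sum_a\varepsilon_a\log|\kappa_a|=\text{const}.\tag{A.2}$$
The second identity is the derivative of the first. The third follows by taking determinants in (A.1).

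The $2m$ points $[x_a']$ are distinct. Otherwise some $g_i'$ is parallel to some $h_j'$, so $J_{ji}$ is the only nonzero entry in its column. The off-diagonal part of (A.1) then makes it the only one in its row, contradicting connectedness.

Let $H(N)$ be the dimension of the span of the tensors $(x_a')^{\otimes N}$. We claim that
$$H(1)=m,\qquad H(2)=2m-1,\qquad H(N)=2m\quad(N\ge3).\tag{A.3}$$
The first equality is clear. By (A.1), a relation $\sum\mu_a\varepsilon_ax_a'x_a'^T/\kappa_a=0$ is equivalent to
$$J\operatorname{diag}(\mu_1,\dots,\mu_m)=\operatorname{diag}(\mu_{m+1},\dots,\mu_{2m})J.$$
By connectedness this holds exactly when all $\mu_a$ are equal, which gives $H(2)$. For $N\ge3$, contract a relation $N-2$ times with a vector orthogonal to $x_1'$ and to no other $x_a'$. The resulting quadratic relation has a zero coefficient, so it is trivial. Hence the original relation is trivial too.

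**Step 2: A trace formula.** Choose $\eta\in\mathbb R^D$ with $\eta\cdot x_a'\ne0$ for all $a$, and work in the affine chart $\eta\cdot y=1$. The linear function $c=-\xi_0\cdot y$ is a $C^1$ parameter on each short arc $y_a=x_a'/(\eta\cdot x_a')$. Let $c_a(\xi)$ solve $\xi\cdot y_a(c)=0$. Then
$$c_a(\xi_0+c\eta)=c,\qquad\nabla c_a=y_a\,\partial_\eta c_a.$$

For continuous functions $A_a$ and a polynomial $F$, define
$$B_F(\xi)=\sum_a\int_0^{c_a(\xi)}F(y_a)\,dA_a,\qquad T_F(c)=\frac d{dc}B_F(\xi_0+c\eta)=\sum_aF(y_a(c))A_a'(c).$$
The integrals are defined by parts, and derivatives are taken in the sense of distributions. If $y^{(l)}$ is the $l$th coordinate, then $\partial_{\xi_l}B_F=\partial_\eta B_{y^{(l)}F}$. This is immediate for smooth $A_a$ and follows in general by uniform approximation.

Every $F$ agrees on the chart with a homogeneous polynomial of some degree $N\ge1$, and iteration gives $\partial_\eta^NB_F=F(\nabla)B_1$. If $B_1$ is smooth, we can mollify, restrict to a line and pass to the limit. This yields
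$$T_F^{(N-1)}(c)=\big(F(\nabla)B_1\big)(\xi_0+c\eta).\tag{A.4}$$

Choose a linear form $r$ for which the values $r_a(c)=r(y_a(c))$ are distinct near $c=0$. Put $M(c,X)=\prod_a(X-r_a(c))$, and define $M_l$ by $\{M(c,X)-M(c,r)\}/(X-r)=\sum_lM_l(c,r)X^l$. Lagrange interpolation gives
$$F(y_a)A_a'=\frac{\sum_{l<2m}M_l(c,r_a)\,T_{Fr^l}(c)}{\partial_XM(c,r_a)}.\tag{A.5}$$

**Step 3: The arcs lie on a curve of degree $2m$.** Take $A_a=\varepsilon_a\,\eta\cdot x_a$. These functions are $C^1$ in $c$, with $A_a'\ne0$. By (A.2), $B_1=0$, so every $T_F$ is a polynomial.

The coefficients of $M$ solve the linear system $\sum_aA_a'r_a^lM(c,r_a)=0$, $0\le l<2m$. Its matrix $(T_{r^{l+l'}})$ has determinant $\prod_aA_a'\prod_{a<b}(r_a-r_b)^2\ne0$. So the coefficients of $M$ are rational in $c$. By (A.5), there are rational functions $Y$ and $W$, not depending on $a$, such that
$$y_a=Y(c,r_a),\qquad A_a'=W(c,r_a).$$

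Thus the arcs are analytic, and their Zariski closure in complex projective space is a curve $C$. The identities $M(c,r)=0$ and $y=Y(c,r)$ hold on $C$ outside a finite set. A general fiber of $c$ therefore has at most $2m$ points.

The curve $C$ does not depend on $\eta$, and it meets $\xi_0^\perp$ in a finite set. We may therefore choose $\eta$ not to vanish on this set. Then $c$ has degree $\deg C$ on $C$, so $\deg C\le2m$. By Bézout's theorem, each hyperplane $\xi^\perp$, $\xi\in\Omega$, meets $C$ transversally and exactly in the points $[x_a']$. A component of degree $k$ carries exactly $k$ arcs. Finally, the differentials $\varepsilon_a\,dx_a=y\,W\,dc$ are restrictions of a single rational differential on $C$.

**Step 4: Every component is a line or a conic.** Now take the continuous functions $A_a=\varepsilon_a\log|(\eta\cdot x_a')\,dc/ds|$, and write $\dot y=dy/dc$. The last identity in (A.2) becomes
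$$\prod_a\big(\xi\cdot\dot y(p_a)\big)^{\varepsilon_a}e^{A_a(p_a)}=\text{const}\ne0,\tag{A.6}$$
where $p_a$ is the point of $\xi^\perp$ on arc $a$. Hence $B_1$ is analytic, and its derivatives of positive order are algebraic functions. By (A.4), each $T_F$ is an iterated primitive of an algebraic function.

By (A.5), each $A_a$ is therefore analytic, and it continues analytically along every path in $C\setminus E$, for some finite set $E$. Enlarge $E$ to contain the singular points of $C$ and the poles and critical points of $c$. Call a complex hyperplane *good* if it avoids $E$ and is transversal to $C$. Identity (A.6) persists under continuation along any path of good hyperplanes starting in $\Omega$.

Suppose that arcs $a\ne b$ lie on the same component $C_0$, which is then not a line. By biduality, there is a hyperplane $\xi_1^\perp$ that avoids $E$, is simply tangent to $C_0$ at one point, and is otherwise transversal to $C$.

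Consider the triples $(\xi,p,p')$ with $\xi^\perp$ good and $p\neq p'$ in $C_0\cap\xi^\perp$. They form a Zariski open subset of a vector bundle over the irreducible variety of pairs of distinct points of $C_0\setminus E$. This set is path connected. We can thus move $\xi$ through good hyperplanes towards $\xi_1$ in such a way that $p_a$ and $p_b$ are the two points that merge.

Along this path, $\xi\cdot\dot y(p_a)$ and $\xi\cdot\dot y(p_b)$ tend to zero. All other terms in (A.6), including all the exponentials, have finite nonzero limits. Hence $\varepsilon_a=-\varepsilon_b$. Three signs cannot be pairwise opposite. So every component is either a line or a conic carrying two arcs of opposite sign.

**Step 5: The form of the curves.** Let $C$ have $\nu$ components. Parametrize a component of degree $k$ by $\gamma(t)=v_0+\cdots+v_kt^k$, with real independent $v_l$. We suppress the index of the component. By Step 3,
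$$\varepsilon_a\,dx_a=\gamma(t)\,b(t)\,dt,\qquad b=b_0/V,$$
where $b_0$ and $V$ are coprime real polynomials. Choose the point $t=\infty$ so that it is neither a zero nor a pole of this differential, and lies on neither $\xi_0^\perp$ nor $\eta^\perp$. Then $\deg V=k+2+\deg b_0$. Summing over the components gives
$$\sum\deg V=2m+2\nu+\zeta,\qquad\zeta=\sum\deg b_0.$$
We show that $\zeta=0$.

For a tuple $G$ of rational functions, one on each component, let $\lambda(G)$ be the sum of the residues of $Gb\,dt$ at the zeros of the polynomials $V$. Put $\ell=\xi_0\cdot\gamma$. It is coprime to $V$, because $b$ is finite on the arcs.

The form $\ell^2b\,dt/(\xi\cdot\gamma)$ is regular at infinity. At the zeros $t_a$ of $\xi\cdot\gamma$ we have
$$\varepsilon_ax_a'x_a'^T/\kappa_a=b\gamma\gamma^T/(\xi\cdot\gamma').$$
So, by (A.2), its residues at these zeros sum to zero. The residue theorem gives $\lambda(\ell^2/(\xi\cdot\gamma))=0$ for $\xi$ near $\xi_0$. Differentiating at $\xi_0$ yields
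$$\lambda\big(F(\gamma)\ell^{1-N}\big)=0\qquad\text{for all homogeneous }F\text{ of degree }N.\tag{A.7}$$

Let $\mathcal P_N$ be the space of tuples of complex polynomials of degree at most $Nk$. It has dimension $2mN+\nu$. Let $\mathcal R_N\subset\mathcal P_N$ consist of the tuples $F(\gamma)$ with $F$ homogeneous of degree $N$, and let $\mathcal K_N\subset\mathcal P_N$ consist of the tuples divisible by $V$.

For large $N$, the quotient $\mathcal P_N/\mathcal K_N$ is the product of the rings $\mathbb C[t]/(V)$. On it, the bilinear form $(G,\tilde G)\mapsto\lambda(G\tilde G\ell^{1-2N})$ is nondegenerate, because $b_0$ and $\ell$ are units. By (A.7), this form vanishes on the image of $\mathcal R_N$. That image therefore has at most half the dimension of the quotient, so
$$\operatorname{codim}(\mathcal R_N+\mathcal K_N)\ge m+\nu+\zeta/2.$$

On the other hand, multiplication by $\ell$ embeds $\mathcal R_{N-1}$ in the subspace of $\mathcal R_N$ that vanishes at the $2m$ base points. Hence $\dim\mathcal R_N\ge\dim\mathcal R_{N-1}+H(N)$. By (A.3) and $\dim\mathcal R_0=1$, we get $\dim\mathcal R_N\ge2mN-m$, that is,
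$$\operatorname{codim}\mathcal R_N\le m+\nu.$$
Comparing the two bounds gives
$$\zeta=0,\qquad\mathcal K_N\subset\mathcal R_N\quad\text{for all large }N.\tag{A.8}$$
We may take $b=1/V$, which proves the first half of (3.1).

**Step 6: The form of the densities.** On arc $a$, put $w_a=|ds/dt|$. Then $|\kappa_a|=|b|\,w_a^{-2}\,|\xi\cdot\gamma'(t_a)|$. Take $A_a=\varepsilon_a\log(|b|w_a^{-2})$.

On a conic, $|\xi\cdot\gamma'|$ takes the same value at the two roots of $\xi\cdot\gamma$. These two terms have opposite signs in (A.2) and cancel. On a line, $\gamma'=v_1$. Thus
$$\sum_aA_a(t_a(\xi))+\sum_{\text{lines}}\varepsilon\log|\xi\cdot v_1|=\text{const},\tag{A.9}$$
where $\varepsilon$ is the sign of the arc on the line. Since
$$F(\nabla)\log|\xi\cdot v_1|=F(v_1)(\eta\cdot v_1)^{-N}\partial_\eta^N\log|\xi\cdot v_1|,$$
formula (A.4) shows that every $T_F$ is rational. By (A.5), the $dA_a$ are restrictions of a single rational differential $e(t)\,dt$ on $C$.

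Differentiate (A.9) in the direction $\xi_0$, using $\nabla t_a=-\gamma/(\xi\cdot\gamma')$, and apply the residue theorem. For $G=\ell/(\xi\cdot\gamma)$ this gives
$$\sum_{\text{poles of }e\,dt}\operatorname{Res}(Ge\,dt)+\sum_{\text{lines}}\varepsilon\,G(\infty)=0.$$
Differentiating at $\xi_0$ extends this identity to all $G\in\ell^{-N}\mathcal R_N$. By (A.8), it holds when $G=VU/\ell^N$ on one component and $G=0$ on the others, for any polynomial $U$ with $\deg(VU)\le Nk$.

For large $N$, we can prescribe independently finitely many top coefficients of $U$ and finitely many of its Taylor coefficients at finitely many points. It follows that $Ve$ has no finite pole. It also follows that, at infinity, $e=O(t^{-2})$ on a conic and $e=\varepsilon/t+O(t^{-2})$ on a line.

Now $w_a'/w_a=-\tfrac12(V'/V+\varepsilon_ae)$. In both cases this equals $-2/t+O(t^{-2})$ at infinity, and it becomes a polynomial when multiplied by $V$. Therefore
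$$\frac{w_a'}{w_a}=-\frac2{k+2}\frac{V'}V+\frac RV$$
for a real polynomial $R$ of degree at most $k$. Since the $v_l$ are independent, $R/V=\theta\cdot dx_a/dt$ for some $\theta$. Integration gives the second half of (3.1). ∎

### A.3 Proof of Theorem 4

Let $f=\sum h_j$ be regular with $Q_f=Q_*$. Let $J$ be the Jacobian matrix of $\psi=f^{-1}\circ f_*$, so that $|\det J|=1$. Let $\mathcal Z_{ij}$ be the set of points at which $J_{ji}$ is the only nonzero entry in both its row and its column.

To identify $g_i$, it suffices to show that $\bigcup_j\mathcal Z_{ij}$ is dense. Indeed, these sets are disjoint, and they are closed because $J$ is invertible. By connectedness, one of them is then all of $\mathcal Z$. So $\psi_j$ is a monotone function of $z_i$ that preserves the uniform law, and it equals $z_i$ or $1-z_i$. Finally, $g_i'=J_{ji}h_j'$ by (A.1).

(a) By Lemma 8, on a dense set the $g_i''$ are pairwise independent modulo the tangent space. At such a point, choose normal vectors $\xi,\xi'$ for which the ratios $\xi'\cdot g_i''/\xi\cdot g_i''$ are defined and distinct. By (A.1),
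$$J\operatorname{diag}\Big(\frac{\xi'\cdot g_i''}{\xi\cdot g_i''}\Big)=\operatorname{diag}\Big(\frac{\xi'\cdot h_j''}{\xi\cdot h_j''}\Big)J.$$
Each row of the invertible matrix $J$ thus has exactly one nonzero entry, and so does each column.

(b) By Lemma 8, there is a dense open set on which no $g_l''$ is tangent and the zero pattern of $J$ is locally constant. Near a point of this set, $J$ is block diagonal up to permutations, with one block for each component of its graph. The blocks depend on disjoint sets of variables, and the absolute values of their determinants have product one. Hence each determinant is constant.

By (A.1), the partial sums of $f_*$ and $f\circ\psi$ over a block differ by a constant. If the block containing $i$ had size at least two, Proposition 9 would give $g_i$ an exceptional arc. So this block has size one, and the point lies in some $\mathcal Z_{ij}$. ∎

### A.4 Proof of Theorem 6

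Integrals are over $[0,1]^d$ unless indicated otherwise.

**Lemma 10.** *If $f,f_*\in\mathcal A_K$ and $\rho(Q_f,Q_*)=0$, then $\Delta(f,f_*)=0$.*

*Proof.* The function $\Phi_{f,0}$ is $2K$ times the distance to the image of $f$. So the two images coincide, and $\psi=f_*^{-1}\circ f$ is a $C^1$ diffeomorphism of the closed cube. Its derivative maps tangent cones onto tangent cones. Hence $\psi$ maps vertices to vertices and edges to edges.

After composing $f$ with a symmetry, $\psi(te_i)=\psi_i(t)e_i$ with each $\psi_i$ increasing. Additivity then gives $\psi(z)=(\psi_1(z_1),\dots,\psi_d(z_d))$. The test functions with $u=\varphi(z_i)$ show that $\psi_i$ preserves the uniform law, so it is the identity. ∎

Let $\Pi(z)$ be the orthogonal projection onto the normal space of $f_*$ at $z$. Let $p_1(z),\dots,p_d(z)$ be the basis of the tangent space dual to the $g_i'(z_i)$. All of these are bounded Lipschitz functions. For an additive map $\delta$, put $a_i=p_i\cdot\delta$, $a=(a_1,\dots,a_d)$ and
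$$[\delta]_{f_*}=\|\Pi\delta\|_1+\sup_{u\in\mathcal U}\Big|\int\nabla u\cdot a\Big|.$$

**Lemma 11.** *For $f,f_*\in\mathcal A_K$ and $\delta=f-f_*$,*
$$[\delta]_{f_*}\le C\{\rho(Q_f,Q_*)+\|\delta\|_{C^1}\|\delta\|_1\},\qquad C=C(K,d,D).$$

*Proof.* Write $\mathcal E=\|\delta\|_{C^1}\|\delta\|_1$. Let $f_*(\pi(z))$ be a point of the image of $f_*$ nearest to $f(z)$, at distance $r(z)$. Then $\int r\le\rho(Q_f,Q_*)$ and $|\pi(z)-z|\le2K|\delta(z)|$. By Taylor's formula,
$$\Big|\delta(z)-\sum_i(\pi_i(z)-z_i)g_i'(z_i)\Big|\le r+C|\delta|^2.$$
Applying $\Pi$ and the $p_i$ gives $|\Pi\delta|+|\pi(z)-z-a|\le C(r+|\delta|^2)$. This bounds $\|\Pi\delta\|_1$, and it also gives
$$|\Phi_{f_*,u}(f(z))-u(z+a(z))|\le C(r+|\delta|^2).$$
It remains to prove that $\int\{u(z+a)-u(z)-\nabla u\cdot a\}=O(\mathcal E)$, uniformly in $u$.

Write $u=\varphi(z_i)\chi(z)$, where $\chi$ is the cosine. By approximation, we may assume that $\varphi$ is smooth. After expanding $\chi$ at a cost of $O(\int|a|^2)$, we are left with
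$$\int_0^1\!\!\int\chi a_i\{\varphi'(z_i+\tau a_i)-\varphi'(z_i)\}\,dz\,d\tau.$$
Replacing the braces by $\partial_i\{\varphi(z_i+\tau a_i)-\varphi(z_i)\}$ costs at most $\int|a_i\partial_ia_i|=O(\mathcal E)$. Integration by parts bounds the new inner integral by $\int|a_i||\partial_i(\chi a_i)|$ plus the integrals of $a_i^2$ over the faces $z_i=0$ and $z_i=1$. Each face integral is at most $\int(a_i^2+2|a_i\partial_ia_i|)$. All these terms are $O(\mathcal E)$. ∎

**Lemma 12.** *If $f_*\in\mathcal A_K$ has no flat subset, then $\|\delta\|_1\le C(f_*)[\delta]_{f_*}$ for all integrable additive $\delta$.*

*Proof.* Fix $i$, and let $\mathbb E_t$ denote the average over $(z_l)_{l\neq i}$ at $z_i=t$. Suppose that $x\in\mathbb R^D$ satisfies
$$(\mathbb E_t\Pi)x=0,\qquad\mathbb E_t(\chi p_i)\cdot x=0\quad\text{for all }\chi=\cos(\omega\cdot z+b),\ |\omega|\le1.$$
Since $\Pi$ is positive semidefinite, $\Pi x=0$ on the whole slice $z_i=t$. Since the Fourier transform of a compactly supported function is analytic, $p_i\cdot x=0$ there as well. So $x$ lies in the span of the $g_l'(z_l)$, $l\ne i$, for every choice of the $z_l$.

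If $x\ne0$, the absence of flat subsets lets us apply Rado's theorem modulo $x$. It provides $z_l$ for which these vectors and $x$ are independent, a contradiction. So $x=0$. By compactness of $[0,1]$, finitely many cosines suffice for all $t$. Stacking $\mathbb E_t\Pi$ and the corresponding rows $\mathbb E_t(\chi p_i)^T$ gives a matrix $\Gamma_i(t)$ with a Lipschitz left inverse.

Write $\delta=\sum\delta_l(z_l)$ with $\|\delta_l\|_1\le2\|\delta\|_1$. Take $u=\varphi(z_i)\chi(z)$ with $\varphi(0)=0$, and maximize over $|\varphi'|\le1$. This shows that the function
$$t\mapsto\mathbb E_t(\chi a_i)+\int_{z_i>t}\nabla\chi\cdot a$$
has $L^1$ norm at most $[\delta]_{f_*}$. The same is true of $t\mapsto\mathbb E_t(\Pi\delta)$. Stacked together, these functions equal $\Gamma_i\delta_i$ plus terms whose $W^{1,1}$ norm is $O(\sum_l\|\delta_l\|_1)$. Hence
$$\|\delta_i-\mathcal T_i(\delta_1,\dots,\delta_d)\|_1\le C[\delta]_{f_*},\tag{A.10}$$
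where $\mathcal T_i$ is a bounded linear map from $L^1$ to $W^{1,1}(0,1)$.

If the lemma fails, there is a sequence with $\|\delta\|_1=1$ and $[\delta]_{f_*}\to0$. Since $W^{1,1}(0,1)$ embeds compactly in $L^1$, (A.10) gives a subsequence whose components converge in $L^1$. The limit satisfies $\|\delta\|_1=1$ and $[\delta]_{f_*}=0$, and it is continuous by (A.10).

Thus $\delta=\sum a_ig_i'$ with $a$ continuous, and $\int\nabla u\cdot a=0$ for all the cosines. Differentiating at $\omega=0$ extends this identity to polynomials, and hence to all $C^1$ functions $u$. Now take $u=h\,\phi(z_i/h)\,\tilde u((z_l)_{l\ne i})$, with $\phi$ compactly supported and $\phi(0)=1$. Letting $h\to0$ shows that $a_i=0$ on the face $z_i=0$.

Consequently $\delta(0)=0$ and $\delta(te_i)=a_i(te_i)g_i'(t)$. Additivity gives $\delta(z)=\sum_i\delta(z_ie_i)$, so $a_i$ depends only on $z_i$. Taking $u=\varphi(z_i)$ gives $a_i=0$. This contradicts $\|\delta\|_1=1$. ∎

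*Proof of Theorem 6(a).* The first inequality follows by coupling through $Z$. For the second, we prove the stronger bound
$$\Delta(f,f_*)\le C\rho(Q_f,Q_{f_*}),\qquad f\in\mathcal A_K,\ f_*\in\mathcal A_0.\tag{A.11}$$
If it fails, there are $f_j\in\mathcal A_K$ and $f_{*j}\in\mathcal A_0$ with $\rho(Q_{f_j},Q_{f_{*j}})<\Delta(f_j,f_{*j})/j$. By compactness and Lemma 10, we may pass to a subsequence and compose $f_j$ with a symmetry so that both sequences converge in $C^1$ to the same $f_*\in\mathcal A_0$.

For $\delta^j=f_j-f_{*j}$, Lemma 11 gives $[\delta^j]_{f_{*j}}=o(\|\delta^j\|_1)$. The functions $\Pi$ and $p_i$ of $f_{*j}$ converge uniformly to those of $f_*$. Hence also $[\delta^j]_{f_*}=o(\|\delta^j\|_1)$, which contradicts Lemma 12. ∎

*Proof of Theorem 6(b).* Let $S$ be flat, let $i\notin S$, and let $x$ be a unit vector in $\sum_{l\in S}L_l((0,1))$. By flatness, $x=\sum_{l\in S}v_l(z_S)g_l'(z_l)$ with Lipschitz coefficients $v_l$. For a smooth 1-Lipschitz function $\Phi$, put
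$$\Psi(y)=\mathbb E\Big[x\cdot\nabla\Phi\Big(y+\sum_{l\in S}g_l(Z_l)\Big)\Big].$$
The integrand is the derivative of $z_S\mapsto\Phi(y+\sum_{l\in S}g_l(z_l))$ along the vector field $v$. Integrating by parts in $z_S$ shows that $\Psi$ is Lipschitz, with a constant not depending on $\Phi$.

For an integer $M\geq1$ and sufficiently small $\tau>0$, the generator $f=f_*+\tau\sin(2\pi Mz_i)x$ lies in $\mathcal A_{2K}$, and $\Delta(f,f_*)=2\tau/\pi$. On the other hand, uniformly in $\Phi$,
$$\int\Phi\,d(Q_f-Q_*)=\tau\,\mathbb E\Big[\sin(2\pi MZ_i)\,\Psi\Big(\sum_{l\notin S}g_l(Z_l)\Big)\Big]+O(\tau^2)=O(\tau/M+\tau^2).$$
Thus $W_1(Q_f,Q_*)/\Delta(f,f_*)=O(1/M+\tau)$. Let $\tau\to0$ and then $M\to\infty$. ∎

### A.5 Proof of Theorem 7

We have $\|\Phi_{f,u}-\Phi_{\tilde f,\tilde u}\|_\infty\le\|u-\tilde u\|_\infty+2K\|f-\tilde f\|_\infty$, where the norms on the right are taken over the cube. Both $\mathcal U$ and $\mathcal A_K$ are described by finitely many bounded univariate Lipschitz functions and bounded scalars. So the test functions have uniform $\varepsilon$-entropy $O(1/\varepsilon)$.

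Their differences are uniformly bounded, and each has variance $O(1+\sigma_*^2)$ under the law $P_*$ of $X$. Dudley's entropy bound (van der Vaart and Wellner, 1996, Section 2.2) gives $\mathbb E\rho(\mathbb P_n,P_*)\le C(1+\sigma_*)n^{-1/2}$. By the definition of $\hat f$,
$$\rho(Q_{\hat f},Q_*)\le2\rho(\mathbb P_n,Q_*)\le2\rho(\mathbb P_n,P_*)+4K\sqrt D\,\sigma_*.$$
Combining this with (A.11) proves the theorem. ∎
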